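# Sharp limits of kernel-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular model-free way to select variables is to fit a kernel regression and threshold the norms of its partial derivatives. We determine how many variables this approach can handle when the kernel is chosen in the best possible way. Suppose that the $p$ covariates are independent and uniform, and that each informative one enters an effect of order at most $k$, where $k\ge2$. Then sparsistency is attainable from $n$ observations if and only if $n^2/(p^{k-1}\log p)\to\infty$. Sufficiency is shown with an explicit kernel, at a cost linear in $p$ and without any smoothness of the regression function. Necessity holds for every ranking by scores quadratic in the responses, however the scores depend on the design and however the threshold is tuned. Over Sobolev classes we also find the smallest gradient norm that such methods can select, including its exact constant. Choosing among $p^{o(1)}$ kernels by any data-driven rule cannot improve this boundary by a power of $p$.

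## 1 Introduction

Variable selection is hardest when a variable acts only jointly with others. Marginal screening (Fan and Lv, 2008) misses such variables. Methods that list the candidate interactions (Lin and Zhang, 2006) can find them, and exhaustive search needs only $n\gtrsim\log p$ observations (Comminges and Dalalyan, 2012). However, there are about $p^k$ interactions of order $k$ to examine.

Gradient-based methods avoid this list (Rosasco et al., 2013). He, Wang and Lv (2018) fit one kernel ridge regression, differentiate it, and threshold the gradient norms. Their method costs time linear in $p$, and they prove its sparsistency for a general kernel. Their signal condition involves kernel-dependent norms of the regression function, whose growth with the dimension is left open. It is thus unclear whether some kernel makes the method both model-free and consistent in very high dimension.

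Later work gives sufficient conditions for particular kernels. For a binary response, Liu and Ruan (2020) recover pure interactions of order $k$ from about $p^{2(k-1)}\log p$ observations. On the hypercube, Zhu et al. (2025) detect them from derivatives of a kernel ridge fit with $p^{k-1+\delta}$ observations. Zhu et al. (2026) obtain related results for multi-index models. For comparison, predicting an effect of order $k$ with a rotation-invariant kernel takes about $p^k$ observations (Ghorbani et al., 2021). We know of no lower bound for selection that covers all kernels.

In this article we show that the critical sample size, over all kernels, is
$$
n\asymp\sqrt{p^{k-1}\log p}.
$$
This halves the exponent of Zhu et al. (2025), and no kernel can do better. In particular, once pure two-way interactions are allowed, no version of the three-step method is sparsistent unless $p=o(n^2/\log n)$. For vanishing signals we obtain the selection boundary with its exact constant.

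The main new tool is a reduction, Lemma 1. If quadratic scores rank the variables correctly for most members of a family of sparse signals, then they also solve a Gaussian problem with the same second moments. Sparsity is lost in that problem, so Fano's inequality becomes much stronger. The reduction needs no regularity of the scores and no computational conjecture.

Several ingredients have precedents. Quadratic statistics are known to detect a signal at the square root of its dimension (Ingster and Suslina, 2003; Kong and Valiant, 2018). Our weights solve an extremal problem of the type studied by Ermakov (1990) and Donoho and Nussbaum (1990). Interaction kernels computable in linear time are used by Agrawal and Broderick (2023). Diakonikolas et al. (2025) give lower bounds for polynomial threshold tests in a different problem. Their tests are polynomial in all the data, whereas our scores may be arbitrary functions of the design.

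Section 2 describes the class of methods and the proposed kernel. Section 3 gives the critical sample size, Section 4 the exact boundary, and Section 5 the extension to data-driven kernels. Section 6 is a summary, and the Appendix contains all proofs.

## 2 Proposed method

### 2.1 Regression setting

We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf x,y)$, where $\mathbf x=(x^1,\dots,x^p)^T$ and
$$
y=f^*(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\qquad \operatorname{Var}(\epsilon\mid\mathbf x)=\sigma^2>0 .
$$
Write $\mathbf X$ for the design, $\mathbf y$ for the response vector, and $\tau^2=Ey^2$. The integer $k\ge2$ is fixed, and the following conditions hold throughout.

**Assumption 1.** The vector $\mathbf x$ is uniform on $[0,2\pi]^p$, with $p\to\infty$ and $\log n=O(\log p)$.

**Assumption 2.** For a constant $c_1\ge2$ and all $q\ge1$, $E(|y|^q\mid\mathbf x)\le(c_1q\tau)^q$.

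After a transformation, Assumption 1 covers independent covariates with known continuous marginals. Assumption 2 holds for bounded $f^*$ and independent sub-exponential errors. Our lower bounds use only Gaussian errors.

Let $e_m(\mathbf x)=\exp(\mathrm i\,m^T\mathbf x)$ for $m\in\mathbb Z^p$, and expand $f^*=\sum_m\theta_me_m$. The *order* of $m$ is the size of its support, and $|m|$ is its Euclidean norm. The active set is
$$
\mathcal A^*=\{l:\ \theta_m\neq0\text{ for some }m\text{ with }m_l\ne0\}.
$$
For smooth $f^*$ it equals $\{l:\|g_l^*\|_2>0\}$, where $g^*_l=\partial f^*/\partial x^l$.

### 2.2 Quadratic selectors

A *quadratic selector* has the form
$$
\widehat{\mathcal A}=\{l:Q_l(\mathbf y)>v\},\qquad Q_l(\mathbf y)=\mathbf y^TA_l\mathbf y+a_l. \tag{1}
$$
The symmetric matrices $A_l$ and the numbers $a_l$ are arbitrary measurable functions of $\mathbf X$. The threshold $v$ may depend on all the data.

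If $\widehat f$ is linear in $\mathbf y$, then its squared gradient norms are scores of this form, whether empirical or integrated. Hence (1) contains the method of He, Wang and Lv for every kernel and ridge parameter, including their median bandwidth and their stability-based threshold. It also contains rankings by the Sobol' variances of a linear smoother, or by the change in its squared error when a covariate is removed.

### 2.3 An optimal kernel

Fix $s>0$ and a cutoff $B\ge2\sqrt k$. Let $w_m=(1-|m|^{2s}/B^{2s})_+$ if $m$ has order at most $k$, and $w_m=0$ otherwise. Define
$$
K(\mathbf x,\mathbf u)=\sum_m\sqrt{w_m}\,e_m(\mathbf x-\mathbf u),\qquad H_l=\sum_m m_l^2w_me_m,\qquad V=\sum_m m_l^4w_m^2 .
$$
Neither $V$ nor $H_l(0)$ depends on $l$, and $V\asymp p^{k-1}B^{k+4}$. Let $\widehat\tau^2=\|\mathbf y\|^2/n$ and $\eta\in(0,1)$.

**Algorithm 1.**

*Step 1.* Form $\widehat f=n^{-1}\sum_iy_iK(\mathbf x_i,\cdot)$.

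*Step 2.* For $\widehat g_l=\partial\widehat f/\partial x^l$, compute $\|\widehat g_l\|_2^2=n^{-2}\sum_{i,j}y_iy_jH_l(\mathbf x_i-\mathbf x_j)$.

*Step 3.* Select $l$ if $\|\widehat g_l\|_2^2>\widehat\tau^2\{H_l(0)+(2+\eta)\sqrt{V\log p}\}/n$.

**Remark 1.** If $\widehat f_\lambda$ is the kernel ridge estimate, then $\lambda\widehat f_\lambda\to\widehat f$ as $\lambda\to\infty$. So Step 1 is a heavily regularized ridge fit, up to scale. It need not estimate $f^*$ well. Selection works because the main noise contribution to the scores, $\widehat\tau^2H_l(0)/n$, is the same for every variable.

**Remark 2.** The cost is $O(n^2pB^3)$. Indeed, $H_l(\mathbf z)$ is a fixed linear combination of the coefficients of
$$
\Big(\sum_{1\le a<B}2a^2\cos(az^l)\,t^{a^2}\Big)\prod_{j\ne l}\Big(1+u\sum_{1\le a<B}2\cos(az^j)\,t^{a^2}\Big)
$$
of degree less than $k$ in $u$ and less than $B^2$ in $t$. Multiplying or dividing such a truncated series by one factor costs $O(B^3)$. One forms the product over all $j$ once and then divides out each factor in turn.

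## 3 Asymptotic sparsistency

The signal seen by Algorithm 1 is the smoothed gradient norm $\mu_l=\sum_mm_l^2w_m|\theta_m|^2$, which is defined even if $f^*$ is discontinuous.

**Theorem 1.** *Suppose that $|\mathcal A^*|\le p^{o(1)}$, that $B^k\le np^{-c}$ for a constant $c>0$, and that*
$$
\min_{l\in\mathcal A^*}\mu_l\ge(2+2\eta)\,\tau^2\sqrt{V\log p}\,/\,n .
$$
*Then Algorithm 1 satisfies $P(\widehat{\mathcal A}=\mathcal A^*)\to1$, uniformly over such distributions.*

Theorem 1 does not require $f^*$ to lie in the reproducing kernel Hilbert space of $K$. Under Assumption 1 it therefore covers the misspecified case that He, Wang and Lv left for future work.

Let $\mathcal G_k$ consist of the bounded measurable functions $F$ of finitely many variables such that each variable belongs to the support of a frequency of order at most $k$ with nonzero coefficient. Equivalently, each variable enters an ANOVA component of order at most $k$. Components of higher order are unrestricted.

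Call a sequence of selectors *sparsistent over $\mathcal G_k$* if, for every $F\in\mathcal G_k$ and every fixed law of independent sub-exponential errors,
$$
\max_{j_1,\dots,j_{p_0}\text{ distinct}}P(\widehat{\mathcal A}\ne\mathcal A^*)\to0,\qquad\text{where } f^*(\mathbf x)=F(x^{j_1},\dots,x^{j_{p_0}}).
$$

**Theorem 2.** *A sequence of quadratic selectors that is sparsistent over $\mathcal G_k$ exists if and only if*
$$
\frac{n^2}{p^{k-1}\log p}\to\infty. \tag{2}
$$
*Under (2), Algorithm 1 is sparsistent whenever $B\to\infty$ slowly enough. If (2) fails, every sequence of quadratic selectors fails on some fixed function $\sqrt2\beta\cos(x^1+\dots+x^k+\varphi)$ with standard normal errors.*

The obstruction is a single analytic function of fixed strength. It does not conflict with the successful simulations of He, Wang and Lv at $n=500$ and $p=10^5$, in which every informative variable has a main effect.

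## 4 The exact boundary over Sobolev classes

We now let the signal vanish and ask for the weakest possible condition on $\min_{l\in\mathcal A^*}\|g_l^*\|_2^2$. Fix $R>0$, a smoothness $s>0$ with $4s+4\ge k$, and a sequence $\bar p_0=p^{o(1)}$ with $\bar p_0\ge k+1$.

Let $\mathcal P(\rho)$ be the class of distributions with $\tau=1$ and $|\mathcal A^*|\le\bar p_0$, such that $\theta_m=0$ for $m$ of order above $k$ and
$$
\max_l\sum_m|m|^{2s}m_l^2|\theta_m|^2\le R^2,\qquad\min_{l\in\mathcal A^*}\|g^*_l\|_2^2\ge\rho .
$$
Thus the response is standardized, and each gradient function lies in a periodic Sobolev ball.

Put $M=\binom{p-1}{k-1}$, $d=k+4$ and $I_j=\int_{\mathbb R^k}u_1^4(1-|u|^{2s})_+^j\,du$. With $\mathrm{vol}_k$ the volume of the unit ball, polar coordinates give
$$
I_2=\frac{24\,s^2\,\mathrm{vol}_k}{(k+2)\,d\,(d+2s)(d+4s)},\qquad\frac{I_2}{I_1}=\frac{4s}{d+4s}.
$$
Define
$$
B_n=\Big(\frac{2sR^2n}{d\sqrt{I_2M\log p}}\Big)^{2/(4s+d)},\qquad\rho_n=\Big(1+\frac{4s}d\Big)R^2B_n^{-2s}.
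$$

**Theorem 3.** *Suppose that (2) holds, and let $\eta\in(0,1)$.*

*(a) Algorithm 1, run with $B=B_n$ and with $\eta/2$ in place of $\eta$, satisfies*
$$
\sup_{\mathcal P((1+\eta)\rho_n)}P(\widehat{\mathcal A}\neq\mathcal A^*)\to0 .
$$

*(b) With the infimum taken over all quadratic selectors,*
$$
\liminf\ \inf_{\widehat{\mathcal A}}\ \sup_{\mathcal P((1-\eta)\rho_n)}P(\widehat{\mathcal A}\neq\mathcal A^*)>0 .
$$

The boundary has order $\{\sqrt{p^{k-1}\log p}/n\}^{4s/(4s+k+4)}$. The gradient norms of one explicit kernel fit attain its exact constant. Nothing is gained by building a separate quadratic score for each variable after inspecting the design.

## 5 An extension: data-driven kernels

Cross-validation makes the kernel or the ridge parameter depend on $\mathbf y$, so the resulting scores are no longer quadratic. Call a selector *$N$-tuned* if it has $N$ systems of scores as in (1), picks one of them by an arbitrary rule, and thresholds it.

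**Theorem 4.** *Suppose that (2) holds, $N=p^{o(1)}$, and $c>0$ is fixed. Every sequence of $N$-tuned selectors satisfies*
$$
\inf_{\mathcal P(p^{-c}\rho_n)}P(\widehat{\mathcal A}=\mathcal A^*)\to0 .
$$

The conclusion holds even if an oracle who knows $\mathcal A^*$ picks the system and the threshold.

## 6 Summary

Thresholding the gradient norms of one kernel fit can find effects of order $k$ long before kernel regression can predict them, but it cannot do so with a logarithmic sample size. Theorems 2 and 3 locate the limit and show that an explicit kernel reaches it.

The upper bounds use independent covariates with known marginals, and the integrated gradient norm. We do not know whether the same boundary is attainable under an unknown dependent design. The lower bounds do not cover sparsity penalties or repeated reweighting of the kernel. They show that some such departure from quadratic scores is needed to pass (2).

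## Appendix: technical proofs

Implied constants may depend on $k,s,R,c_1,\eta$ and a fixed moment order $q$. We use four published inequalities.

**(T1)** (Rio, 2009.) If $q\ge2$ and $E(Y\mid X)=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$.

**(T2)** (Freedman, 1975, applied to truncated increments.) A martingale $S=\sum_j\xi_j$ with predictable variation $\langle S\rangle$ satisfies
$$
P\big(|S|\ge x,\ \langle S\rangle\le w,\ \max_j|\xi_j|\le b\big)\le2\exp\{-x^2/(2w+2bx/3)\}.
$$

**(T3)** (Tropp, 2015, Theorem 5.1.1.) Independent positive semidefinite $D\times D$ matrices with $\|Y_i\|_{op}\le b$ satisfy $E\|\sum_iY_i\|_{op}\le(e-1)\|\sum_iEY_i\|_{op}+b\log D$.

**(T4)** (Carbery and Wright, 2001.) A nonzero polynomial $Z$ of degree at most two in a standard Gaussian vector satisfies $P(|Z|\le t\|Z\|_2)\le C\sqrt t$, with $C$ absolute.

### A.1 Three lemmas

Fix scores $Q_j$ as in (1), indexed by a finite set $\mathcal L$, and let $\boldsymbol\epsilon\sim N(0,\sigma^2I)$ in $\mathbb R^n$. Say that $l$ *wins at* $(\mathbf y,\Gamma)$ if it is the unique maximizer of $Q_j(\mathbf y)+\operatorname{tr}(A_j\Gamma)$ over $j\in\mathcal L$. A positive semidefinite matrix $\Gamma$ *$\delta$-supports* $l$ if $l$ wins at $(\boldsymbol\epsilon,\Gamma)$ with probability at least $1-\delta$.

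**Lemma 1 (Gaussian reduction).** *Let $0<\delta<60^{-2}$. For each $l\in\mathcal L$, let $\Gamma_l$ be a convex combination of matrices that $\delta$-support $l$. Suppose that $\|\Gamma_l\|_{op}\le\gamma$ for all $l$, and that $\sigma_1^2=(1-\sqrt\delta)\sigma^2-\gamma>0$. Then, for every positive semidefinite $\Gamma_0$,*
$$
\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\|\Gamma_l-\Gamma_0\|_F^2\ge4\sigma_1^4\big\{(1-60\sqrt\delta)\log|\mathcal L|-\log2\big\}.
$$

**Proof.** A centered polynomial $Z$ of degree at most two in a Gaussian vector has $EZ^4\le15(EZ^2)^2$, as diagonalization shows. Hölder's inequality gives $E|Z|\ge\|Z\|_2/\sqrt{15}$, while $E|Z|=2EZ_-\le2\|Z\|_2P(Z\le0)^{1/2}$. Hence $P(Z\le0)\ge1/60$. For any Gaussian polynomial $Q$ of degree at most two, it follows that
$$
P(Q\le0)<1/60\quad\Longrightarrow\quad EQ>0. \tag{3}
$$

*Step 1: averaging the signal.* Fix $l$, and write $\Gamma_l=E\Gamma$ for a random $\Gamma$ that $\delta$-supports $l$ and is independent of $\boldsymbol\epsilon$. For $j\ne l$, put $A_{lj}=A_l-A_j$ and
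$$
Z_j=\boldsymbol\epsilon^TA_{lj}\boldsymbol\epsilon-\sigma^2\operatorname{tr}A_{lj},\qquad s_j(\Gamma)=\operatorname{tr}\{A_{lj}(\sigma^2I+\Gamma)\}+a_l-a_j .
$$
Then $l$ wins at $(\boldsymbol\epsilon,\Gamma)$ exactly when $Z_j+s_j(\Gamma)>0$ for all $j\neq l$. By (3), $s_j(\Gamma)>0$ for every value of $\Gamma$.

Let $t=1-\sqrt\delta$. By Markov's inequality, with probability at least $t$ over $\boldsymbol\epsilon$, the index $l$ wins with $\Gamma$-probability at least $t$. Fix such an $\boldsymbol\epsilon$. The positive variable $s_j(\Gamma)$ exceeds $-Z_j$ with probability at least $t$, so its mean satisfies $s_j(\Gamma_l)>-tZ_j$. This holds for all $j\ne l$ at once. Therefore
$$
l\text{ wins at }\big(\sqrt t\,\boldsymbol\epsilon,\ (1-t)\sigma^2I+\Gamma_l\big)\text{ with probability at least }1-\sqrt\delta. \tag{4}
$$

*Step 2: moving the signal into the noise.* Realize $\sqrt t\,\boldsymbol\epsilon$ as $\xi+\zeta$, where $\xi\sim N(0,\sigma_1^2I+\Gamma_l)$ and $\zeta\sim N(0,\gamma I-\Gamma_l)$ are independent. With probability at least $1-60\sqrt\delta$ over $\xi$, the conditional failure probability in (4) is below $1/60$.

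For such $\xi$, apply (3) to each score difference as a polynomial in $\zeta$. Taking the mean over $\zeta$ adds $\gamma I-\Gamma_l$ to the matrix argument. Thus $l$ wins at $(\xi,(\sigma^2-\sigma_1^2)I)$, and this matrix no longer depends on $l$.

*Step 3: Fano's inequality.* We have obtained a single rule that identifies $l$ from $\xi\sim N(0,\sigma_1^2I+\Gamma_l)$ with error at most $60\sqrt\delta$. The Kullback–Leibler divergence between centered Gaussian laws is the Bregman divergence of $-\frac12\log\det$ between their covariances. On matrices $\succeq\sigma_1^2I$, the Hessian of this function is at most $1/(2\sigma_1^4)$ in the Frobenius metric. Hence
$$
\mathrm{KL}\big(N(0,\sigma_1^2I+\Gamma_l)\,\big\|\,N(0,\sigma_1^2I+\Gamma_0)\big)\le\|\Gamma_l-\Gamma_0\|_F^2/(4\sigma_1^4).
$$
Fano's inequality completes the proof. ∎

The next lemma is a standard form of hypercontractivity.

**Lemma 2.** *Let $q\ge2$. Suppose that each real random variable $P_S$ is a function of the independent variables indexed by $S$, and is centered in each of them. Then $\|\sum_SP_S\|_q^2\le\sum_S(q-1)^{|S|}\|P_S\|_q^2$. Consequently, a real trigonometric polynomial $P$ whose frequencies have order at most $k$ and norm at most $B$ satisfies*
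$$
\|P\|_q^2\le(q-1)^k(2B)^{k(1-2/q)}\|P\|_2^2. \tag{5}
$$

**Proof.** Use induction on the number of variables. Separate the terms containing the last variable by (T1). Apply the induction hypothesis to these terms conditionally on that variable, and then use the triangle inequality in $L^{q/2}$.

For (5), let $P_S$ collect the frequencies with support $S$. There are at most $(2B)^k$ of them, so $\|P_S\|_\infty^2\le(2B)^k\|P_S\|_2^2$. Now use $\|P_S\|_q\le\|P_S\|_\infty^{1-2/q}\|P_S\|_2^{2/q}$. ∎

For a finitely supported real sequence $b$ with $b_m=b_{-m}$, define the real symmetric matrices
$$
\Gamma^\pm(b)=\Big(\sum_mb_me_m(\mathbf x_i\pm\mathbf x_j)\Big)_{i,j\le n},\qquad\Gamma(b)=\Gamma^-(b).
$$
A superscript $\circ$ sets the diagonal to zero.

Let $\mathcal S$ be a family of at least $p/2$ subsets of $\{1,\dots,p\}$ of size $k$. Let $\mathcal D=\{m:\operatorname{supp}m\in\mathcal S,\ |m|\le B\}$, where $B\ge2\sqrt k$ and $\log B=O(\log p)$. Then $D=|\mathcal D|\asymp|\mathcal S|B^k$. With $\phi=(e_m)_{m\in\mathcal D}$, put
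$$
\Lambda_1=\frac1D\Big\|\sum_i(\phi\phi^*)(\mathbf x_i)\Big\|_{op},\qquad\Lambda_2=\max_\pm\frac1D\Big\|\sum_{i\ne j}(\phi\phi^*)(\mathbf x_i\pm\mathbf x_j)\Big\|_{op}.
$$
For every $b$ supported in $\mathcal D$, even one depending on $\mathbf X$,
$$
\|\Gamma(b)\|_{op}\le\Lambda_1D\|b\|_\infty,\qquad\sum_i|b^T\phi(\mathbf x_i)|^2\le\Lambda_1D\|b\|_2^2,\qquad\|\Gamma^\pm(b)^\circ\|_F^2\le\Lambda_2D\|b\|_2^2. \tag{6}
$$

**Lemma 3.** *We have $E\Lambda_1\lesssim1+p^{-1/8}n/\sqrt D$ and $E\Lambda_2\lesssim n^2/D+(\log p)E\Lambda_1$.*

**Proof.** Let $r=D^{-1}\sum_{m\in\mathcal D}e_m$ and $\Delta=(r(\mathbf x_i-\mathbf x_j))^\circ$, so that $\Lambda_1=\|I+\Delta\|_{op}$. We have $\|r\|_2^2=1/D$, and (5) gives $\|r\|_4^4\lesssim B^k/D^2\lesssim1/(pD)$. Sort the closed walks of length four by whether they visit four, three or two indices. This yields
$$
E\operatorname{tr}\Delta^4\le\frac{n^4}{D^3}+\frac{2n^3}{D^2}+n^2\|r\|_4^4\lesssim p^{-1/2}\Big(1+\frac{n^4}{D^2}\Big),
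$$
which proves the first bound.

For the second, let $U$ be a uniformly random subset of $\{1,\dots,n\}$, so that $\sum_{i\ne j}=4E_U\sum_{i\in U,\,j\notin U}$. The summands are positive semidefinite, and the design law is invariant under reflection modulo $2\pi$. It therefore suffices to bound $E\|\sum_{i,j\le n}(\phi\phi^*)(\mathbf x_i+\mathbf x_j')\|_{op}$ for an independent copy $\mathbf X'$ of the design.

This matrix equals $\sum_iT_iWT_i^*$, where $T_i=\operatorname{diag}\phi(\mathbf x_i)$ is unitary and $W=\sum_j(\phi\phi^*)(\mathbf x'_j)$. Given $\mathbf X'$, the terms are independent, have norm $D\Lambda_1(\mathbf X')$, and have mean $\operatorname{diag}W=nI$. Apply (T3) and $\log D=O(\log p)$. ∎

### A.2 Upper bounds

**Proof of Theorem 1.** By scaling, take $\tau=1$. Then $\widehat\tau^2\to1$ in probability. We may assume $c\le1$. Fix $l$, write $H=H_l$ and $z=(\mathbf x,y)$, and set
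$$
h(z,z')=V^{-1/2}yy'H(\mathbf x-\mathbf x'),\qquad h_1(z)=E_{z'}h(z,z')=V^{-1/2}y\,(H*f^*)(\mathbf x).
$$
The variable $l$ is selected exactly when $W_l=\frac2n\sum_{i<j}h(z_i,z_j)$ exceeds $(2+\eta)\widehat\tau^2\sqrt{\log p}$.

Let $\tilde h$ be $h$ centered in both arguments. Put $S=\sum_{i<j}\tilde h(z_i,z_j)$ and $\kappa_l=n\mu_l/\sqrt V$. Hoeffding's decomposition reads
$$
W_l=\Big(1-\frac1n\Big)\Big[\kappa_l+2\sum_i\{h_1(z_i)-Eh_1\}\Big]+\frac{2S}n. \tag{7}
$$

*Step 1: moments.* The function $u(\mathbf x)=E(y^2\mid\mathbf x)=\sigma^2+f^*(\mathbf x)^2$ is bounded by Assumption 2. Hence $Eh^2\lesssim1$, and (5) gives $\|\tilde h\|_q^2\lesssim B^k$. The Fourier coefficients $\gamma_m=m_l^2w_m$ of $H$ are at most $B^2$. So (5) also gives, for real $\psi\in L^2$,
$$
\|H*\psi\|_q^2\lesssim B^{k+4}\|\psi\|_2^2\lesssim p^{-1}V\|\psi\|_2^2 .
$$
Taking $\psi=f^*$ shows that $\|h_1\|_q^2\lesssim1/p$. Taking $\psi=uH(\mathbf x'-\cdot)$, for which $\|\psi\|_2^2\lesssim V$, shows that $G(z,z')=E_{z''}h(z,z'')h(z',z'')$ has $\|G\|_q^2\lesssim1/p$.

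The kernel $\tilde G(z,z')=E_{z''}\tilde h(z,z'')\tilde h(z',z'')$ is obtained by centering $G(z,z')-h_1(z)h_1(z')$ in both arguments. Therefore $\|\tilde G\|_q^2\lesssim1/p$. On the diagonal, $\tilde G(z,z)\le2E_{z'}h(z,z')^2+2Eh^2\lesssim1+y^2$.

*Step 2: the degenerate term.* As in Hall (1984), view $S$ as a martingale with increments $\xi_j=\sum_{i<j}\tilde h(z_i,z_j)$. Its predictable variation is
$$
\langle S\rangle=\sum_i(n-i)\tilde G(z_i,z_i)+2\sum_{i<j}(n-j)\tilde G(z_i,z_j),
$$
with mean at most $n^2Eh^2/2$. Lemma 2 gives
$$
\|\xi_j\|_q^2\lesssim nB^k\le n^2p^{-c},\qquad\|\langle S\rangle-E\langle S\rangle\|_q\lesssim n^{3/2}+n^2p^{-1/2}\lesssim n^2p^{-c/2}.
$$
Take $q$ large and use $\log n=O(\log p)$. Outside an event of probability $o(1/p)$, we have $\max_j|\xi_j|\le np^{-c/4}$ and $\langle S\rangle\le n^2(Eh^2+p^{-c/4})/2$. By (T2), for each fixed $t>0$,
$$
P\big(|2S/n|\ge t\sqrt{\log p}\big)\le2p^{-t^2/(4Eh^2+o(1))}+o(1/p). \tag{8}
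$$

*Step 3: inactive variables.* If $l\notin\mathcal A^*$, then $h_1=0$ and $W_l=2S/n$. With $u_j$ the Fourier coefficients of $u$,
$$
Eh^2=V^{-1}\sum_{j\in\mathbb Z^p}|u_j|^2\sum_m\gamma_m\gamma_{j-m}.
$$
The term $j=0$ equals one. If $j\ne0$ and $u_j\ne0$, then $j_a\neq0$ for some $a\ne l$, because $u$ does not depend on $x^l$. One of $m$ and $j-m$ must then have a nonzero $a$th entry.

By symmetry, $\sum_{m:m_a\ne0}\gamma_m^2\le(k-1)V/(p-1)$. The inner sum is thus $O(Vp^{-1/2})$ by the Cauchy–Schwarz inequality, and $Eh^2\le1+O(p^{-1/2})$. Apply (8) with $t=2+\eta/2$. A union bound shows that, with probability tending to one, no inactive variable is selected.

*Step 4: active variables.* If $l\in\mathcal A^*$, then $\kappa_l\ge(2+2\eta)\sqrt{\log p}$. The linear term $2\sum_i\{h_1(z_i)-Eh_1\}$ has variance
$$
\lesssim nV^{-1}\sum_m\gamma_m^2|\theta_m|^2\le nB^2\mu_l/V\lesssim\kappa_lp^{-1/2}.
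$$
It therefore exceeds $\eta\kappa_l/20$ in absolute value with probability $O(p^{-1/2})$. Combine this with (7), and with (8) at $t=\eta/4$. For large $p$ we get $W_l\ge(2+3\eta/2)\sqrt{\log p}$, except with probability $O(p^{-c'})$ for some $c'>0$. A union bound over the $p^{o(1)}$ active variables completes the proof. ∎

**Proof of Theorem 2, sufficiency.** Let $B\to\infty$ with $B^k\le p^{1/4}$ and $B^{k+4}=o\{n^2/(p^{k-1}\log p)\}$. Then $B^k\le np^{-1/4}$ eventually, and $\sqrt{V\log p}/n\to0$. For fixed $F\in\mathcal G_k$, every active $\mu_l$ is eventually bounded away from zero, since $w_m\to1$ for each fixed frequency of order at most $k$. Theorem 1 applies. ∎

**Proof of Theorem 3(a).** By (2), $B=B_n\to\infty$. Since $4s+d\ge2k$, we have $B^k\lesssim np^{-1/2}$. Riemann sums give $V\sim I_2MB^d$. The definition of $B_n$ yields
$$
\rho_n-R^2B^{-2s}=\frac{I_2}{I_1}\rho_n=\frac{2\sqrt{I_2MB^d\log p}}n. \tag{9}
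$$
Since $w_m\ge1-|m|^{2s}/B^{2s}$ on frequencies of order at most $k$, every active $l$ has
$$
\mu_l\ge(1+\eta)\rho_n-R^2B^{-2s}\ge(2+2\eta-o(1))\sqrt{V\log p}/n .
$$
Theorem 1 applies with $\eta/2$. ∎

### A.3 Lower bounds

Let $L=\lfloor p/\log p\rfloor$. Call $1,\dots,L$ the *candidates*, and the other variables the *pool*. For a candidate $l$, let $\mathcal S_l$ consist of the sets $\{l\}\cup T$, where $T$ is a subset of the pool of size $k-1$. Then $|\mathcal S_l|\sim M$. Unless stated otherwise, $D,\Lambda_1,\Lambda_2$ refer to this family. Errors are $N(0,\sigma^2)$, independent of the design.

**A common construction.** A *pattern* $\omega$ is a list of at most $J+1$ pairs $(\beta_j,m^{(j)})$. It defines the functions
$$
f_{\omega,\varphi}(\mathbf x)=\sqrt2\sum_j\beta_j\cos(\mathbf x^Tm^{(j)}+\varphi_j),\qquad\varphi_j\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.
$$
Let $b_\omega$ put mass $\beta_j^2/2$ at each of $\pm m^{(j)}$. Averaged over $\varphi$, the vector $\mathbf f=(f_{\omega,\varphi}(\mathbf x_i))_i$ has mean zero and second moment $\Gamma(b_\omega)$. So the average of $Q_j(\mathbf f+\boldsymbol\epsilon)$ is $Q_j(\boldsymbol\epsilon)+\operatorname{tr}\{A_j\Gamma(b_\omega)\}$.

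Fix a quadratic selector and $\delta_n>0$ such that $\delta=(4^{J+1}\delta_n)^{1/2}\to0$. Call $\omega$ *admissible for $l$* if, for every $\varphi$, the only active candidate is $l$ and the error probability is at most $\delta_n$. Given $\mathbf X$, call $\omega$ *good* if it is admissible and its conditional error probabilities, summed over $\varphi$, are at most $\delta$.

Correct selection forces $Q_l>Q_j$ for all other candidates $j$. Averaging these inequalities over $\varphi$ shows that $\Gamma(b_\omega)$ $\delta$-supports $l$ whenever $\omega$ is good.

Now let $\omega$ have fixed amplitudes and random frequencies, independent of $\mathbf X$, and suppose it is admissible with probability $1-o(1)$, uniformly in $l$. An admissible pattern fails to be good with $\mathbf X$-probability at most $\delta$. By Markov's inequality there is thus $\alpha_n\to0$ such that
$$
\mathcal E_l=\{P(\omega\text{ is good}\mid\mathbf X)\ge1-\alpha_n\}
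$$
has probability $1-o(1)$.

On $\mathcal E_l$, set $b=Eb_\omega$ and $\tilde b=E(b_\omega\mid\mathbf X,\ \omega\text{ good})$. Then $\Gamma(\tilde b)$ is a convex combination of matrices that $\delta$-support $l$. Moreover, for large $p$,
$$
0\le\tilde b\le2b,\qquad\|\tilde b-b\|_2^2\le\|b\|_\infty\|\tilde b-b\|_1\le2\alpha_n\|b\|_\infty\|b\|_1. \tag{10}
$$
The same bounds hold for the contribution of any fixed sublist of $\omega$.

**Proof of Theorem 2, necessity.** Pass to a subsequence on which $n^2=O(p^{k-1}\log p)$. Take $\sigma=1$, $B=2\sqrt k$, and a constant $\beta>0$ to be chosen. Let $\omega$ be the single pair $(\beta,m)$, where $m$ is the indicator vector of a uniform member of $\mathcal S_l$.

Suppose that the selector is consistent, uniformly over placements, for the four functions $\sqrt2\beta\cos(x^1+\dots+x^k+\varphi)$. Then the construction applies with $J=0$, and $\|b\|_\infty\lesssim\beta^2/D$.

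Lemma 3 gives $E\Lambda_1=O(1)$ and $E\Lambda_2=O(\log p)$. Put $\Gamma_l=\Gamma(\tilde b)$, whose diagonal entries equal $\beta^2$. By (6), (10) and Markov's inequality, with probability at least $1/2$ the event $\mathcal E_l$ holds and
$$
\|\Gamma_l\|_{op}\le C\beta^2,\qquad\|\Gamma_l-\beta^2I\|_F^2\le C\beta^4\log p,
$$
where $C$ does not depend on $\beta$. Hence there is a design for which at least $L/2$ candidates have these properties. If $C\beta^2\le1/4$, Lemma 1 applied to these candidates gives $C\beta^4\log p\ge(1-o(1))\log p$. This is false for small $\beta$. ∎

**Proof of Theorem 3(b).** Suppose instead that, along a subsequence, some quadratic selectors have maximal error at most $\delta_n\to0$. Write $B=B_n$. Fix $\nu>0$ so small that
$$
2\nu\sqrt k\le1,\qquad4(2\nu\sqrt k)^{2s}(1+4s/d)\le1/2. \tag{11}
$$
Call a frequency *banded* if its nonzero entries have absolute value in $[\nu B,2\nu B]$.

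*Step 1: the random pattern.* Draw $\{l\}\cup T$ uniformly from $\mathcal S_l$. Given $T$, draw $m^{(1)},\dots,m^{(J)}$ independently among the frequencies with this support, with probabilities proportional to $m_l^2w_m$. Give each the amplitude $\beta/\sqrt J$, where
$$
\beta^2=(1-\eta/2)\,\rho_n\big/E\big(m^{(1)}_l\big)^2 .
$$
The variables in $T$ must also meet the signal condition. To ensure this, draw a pool variable $t'\notin T$ uniformly, and a uniform banded frequency $m^{(0)}$ with support $T\cup\{t'\}$. Give it the amplitude $\beta_0$, where $\beta_0^2=\rho_n/(\nu B)^2$. By (9),
$$
\beta_0^2\asymp\beta^2\asymp B^{-2s-2}\to0,\qquad\beta^4n^2/D\asymp\log p. \tag{12}
$$
Set $\sigma^2=1-\beta^2-\beta_0^2$. Let $J\to\infty$ so slowly that $4^J\delta_n$, $J^2/B^k$ and $J\beta^2$ all tend to zero.

*Step 2: admissibility.* With probability $1-O(J^2/B^k)$, the frequencies are distinct up to sign. Then $\tau=1$, and Assumption 2 holds because $\|f_{\omega,\varphi}\|_\infty\to0$. There are $k+1$ active variables, and $l$ is the only candidate among them. The gradient and Sobolev sums do not depend on $\varphi$.

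By Chebyshev's inequality and Riemann sums, the following statements hold up to factors $1+o_P(1)$. The squared gradient norm for $l$ is $(1-\eta/2)\rho_n$, and its Sobolev sum is
$$
(1-\eta/2)\,\rho_nB^{2s}(1-I_2/I_1)=(1-\eta/2)R^2 .
$$
For a variable in $T$, the frequencies $m^{(1)},\dots,m^{(J)}$ contribute one third of this amount to the Sobolev sum, because $\int u_1^2u_2^2\psi=\frac13\int u_1^4\psi$ for radial $\psi$.

The frequency $m^{(0)}$ gives each variable in $T\cup\{t'\}$ a squared gradient norm of at least $\rho_n$. By (11), it adds at most $R^2/2$ to the Sobolev sum. So, with probability $1-o(1)$, all the $f_{\omega,\varphi}$ define members of $\mathcal P((1-\eta)\rho_n)$, and $\omega$ is admissible.

*Step 3: second moments.* Let $b,\tilde b$ be the contributions of $m^{(1)},\dots,m^{(J)}$, and let $b',\tilde b'$ be those of $m^{(0)}$. Primes on $D,\Lambda_1,\Lambda_2$ refer to the family of all $k$-subsets of the pool, so $D'\asymp pD$. We have $\|b\|_\infty\lesssim\beta^2/D$ and $\|b'\|_\infty\lesssim\beta^2/D'$. Lemma 3 and (12) give
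$$
\beta^2E(\Lambda_1+\Lambda_1')=o(1),\qquad\beta^4E\Lambda_2=O(\log p),\qquad\beta^4E\Lambda_2'=o(\log p). \tag{13}
$$
On $\mathcal E_l$, put $\Gamma_l=\Gamma(\tilde b+\tilde b')$. Its diagonal is that of $\Gamma_0=(\beta^2+\beta_0^2)I$. By (6), (10) and (13), we have $\|\Gamma_l\|_{op}=o_P(1)$ and
$$
\|\Gamma_l-\Gamma_0\|_F\le\|\Gamma(b)^\circ\|_F+C\beta^2\big(\sqrt{\alpha_n\Lambda_2}+\sqrt{\Lambda_2'}\big)=\|\Gamma(b)^\circ\|_F+o_P(\sqrt{\log p}),
$$
uniformly in $l$.

The sequence $b$ is deterministic. On $\mathcal D$ it equals
$$
b_m=(1+o(1))(1-\eta/2)\,\frac{\rho_n\,m_l^2w_m}{I_1MB^d},
$$
where the factor $1+o(1)$ does not depend on $m$. Parseval's identity and (9) give
$$
E\|\Gamma(b)^\circ\|_F^2=n(n-1)\|b\|_2^2\sim(1-\eta/2)^2\frac{n^2\rho_n^2I_2}{I_1^2MB^d}=(1-\eta/2)^2\cdot4\log p .
$$

*Step 4: contradiction.* By Markov's inequality, $\|\Gamma(b)^\circ\|_F^2\le(1-\eta/2)\cdot4\log p$ with probability at least $\eta/2-o(1)$. So there is a design for which at least $\eta L/4$ candidates satisfy $\mathcal E_l$ together with
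$$
\|\Gamma_l\|_{op}=o(1),\qquad\|\Gamma_l-\Gamma_0\|_F^2\le(4-2\eta+o(1))\log p .
$$
Since $\sigma^2\to1$ and $\log(\eta L/4)\sim\log p$, Lemma 1 shows that the average of these squared norms is at least $(4-o(1))\log p$. This is a contradiction. ∎

**Proof of Theorem 4.** Keep $B$ and $\nu$ from the last proof. Draw a uniform candidate $l$ and a uniform banded frequency $m$ with support in $\mathcal S_l$. Set
$$
f^*=\sqrt2\beta\cos(m^T\mathbf x),\qquad\beta^2=p^{-c}\rho_n/(\nu B)^2,\qquad\sigma^2=1-\beta^2 .
$$
By (11), this distribution belongs to $\mathcal P(p^{-c}\rho_n)$. We show that any one system of scores ranks $l$ strictly first among the candidates with probability $O(p^{-c'})$, where $c'>0$ and the implied constant do not depend on the system. A union bound over the $N$ systems then proves the theorem.

Let $\Lambda_1''$ be $\Lambda_1$ computed at the design $(2\mathbf x_i)_i$, which is again uniform modulo $2\pi$. Here $\beta^2\lesssim p^{-c}$ and $\beta^4n^2/D\lesssim p^{-2c}\log p$. By Lemma 3,
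$$
\Theta_l=\beta^2\Lambda_1+\beta^4(\Lambda_2+\Lambda_1'')
$$
has mean $O(p^{-c})$.

Given $(\mathbf X,\boldsymbol\epsilon)$, call $l$ *viable* if $\Theta_l\le p^{-c/2}$ and $l$ is ranked first for at least a fraction $p^{-c/4}$ of its frequencies. Let $\chi$ be the fraction of candidates that are viable. The probability in question is at most $p^{-c/4}+O(p^{-c/2})+E\chi$.

For viable $l$, let $\tilde b$ be $\beta^2$ times the uniform law on its successful frequencies. It is symmetric, and $\|\tilde b\|_2^2\lesssim\beta^4p^{c/4}/D$. Let $\bar{\mathbf f}$ and $\bar\Gamma$ be the averages of $\mathbf f$ and $\mathbf f\mathbf f^T$ over these frequencies. Then $\bar f_i=\sqrt2\beta^{-1}\tilde b^T\phi(\mathbf x_i)$ and $\bar\Gamma=\Gamma^-(\tilde b)+\Gamma^+(\tilde b)$. By (6),
$$
\|\bar{\mathbf f}\|^2+\|\bar\Gamma-\beta^2I\|_F^2\lesssim p^{c/4}\Theta_l\le p^{-c/4}.
$$
Put $Z_{lj}=\boldsymbol\epsilon^TA_{lj}\boldsymbol\epsilon+\beta^2\operatorname{tr}A_{lj}+a_l-a_j$, so that $Z_{jl}=-Z_{lj}$. Averaging the inequality $Q_l>Q_j$ over the successful frequencies gives
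$$
Z_{lj}>-\kappa\big(\|A_{lj}\boldsymbol\epsilon\|+\|A_{lj}\|_F\big),\qquad\kappa=Cp^{-c/8}.
$$

If two candidates $l\ne j$ are both viable, then $|Z_{lj}|<\kappa(\|A_{lj}\boldsymbol\epsilon\|+\|A_{lj}\|_F)$. This is impossible when $A_{lj}=0$. Otherwise, condition on $\mathbf X$. We have $\|A_{lj}\boldsymbol\epsilon\|\le\kappa^{-1/2}\|A_{lj}\|_F$ except with probability at most $\kappa$, and $\|Z_{lj}\|_2\ge\sqrt2\sigma^2\|A_{lj}\|_F$. By (T4), both are viable with probability $O(\kappa^{1/4})$. Hence $E\chi^2\le1/L+O(\kappa^{1/4})$, which gives the claim. ∎

## References

Agrawal, R. and Broderick, T. (2023). The SKIM-FA kernel: high-dimensional variable selection and nonlinear interaction discovery in linear time. *Journal of Machine Learning Research*, **24**. arXiv:2106.12408.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**:233–248.

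Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*, **40**:2667–2696.

Diakonikolas, I., Kane, D., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Donoho, D. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, **6**:290–323.

Ermakov, M. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications*, **35**:667–679.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**:849–911.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*, **3**:100–118.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, **49**:1029–1054.

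Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, **14**:1–16.

He, X., Wang, J. and Lv, S. (2018). Efficient kernel-based variable selection with sparsistency. arXiv:1802.09246.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, **31**.

Lin, Y. and Zhang, H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Annals of Statistics*, **34**:2272–2297.

Liu, K. and Ruan, F. (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, **22**:146–163.

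Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research*, **14**:1665–1714.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, **8**:1–230.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
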